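\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal{P}}

\begin{document}

\title{A PSPACE-Completeness Theorem for Separating\\ Geodesic Convex Hulls of Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, Kalantari's distance duality and Triangle Algorithm give a fully polynomial approximation scheme for testing whether two finite convex hulls meet. We study the same problem for geodesic convex hulls in nonpositive curvature. Our main theorem concerns positive definite matrices of arbitrary order with the affine-invariant metric. Deciding whether two hulls meet or are at least $1/L$ apart, with $L$ given in unary, is PSPACE-complete, even when one hull is a single point. The hardness also holds in products of hyperbolic planes and in the space of phylogenetic trees. Without any complexity assumption, we show that exponentially many geodesic steps can be needed to approximate a point of the hull. The upper bound rests on a dimension-free approximate Carath\'eodory theorem for Hadamard manifolds with curvature bounded below. For matrices it also gives a polynomial-time algorithm when the tolerance is fixed and the diameters are bounded. Nothing of this kind holds in all Hadamard spaces: we construct one in which three points have a noncompact closed convex hull, and membership in that hull is undecidable at a fixed tolerance.
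\end{abstract}

{\bf Keywords:} Convex Hull, Distance Duality, Triangle Algorithm, Hadamard Space, Positive Definite Matrices, Tree Space, Approximate Carath\'eodory Theorem, PSPACE

\section{Introduction}

Deciding whether two finite sets have disjoint convex hulls is a basic computational problem of convexity. In Euclidean space it is a linear program. Kalantari \cite{Kal12,Kal14} treated it in terms of distances alone. His {\it distance duality} says that a pair of points, one from each hull, either certifies that the hulls are disjoint or admits a {\it pivot}. His {\it Triangle Algorithm} moves one point along a segment toward the pivot, and reaches relative tolerance $\epsilon$ in $O(1/\epsilon^2)$ steps. For recent Euclidean methods with logarithmic dependence on the tolerance, see \cite{HWP}.

Since the method uses only distances and segments, Kalantari proposed in \cite[Section 9]{Kal14} to extend it to other metric spaces. The natural candidates are the Hadamard spaces, that is, the complete CAT(0) spaces. Two of them are widely used to represent data. One is the space $\PD_m$ of real positive definite matrices of order $m$, with the affine-invariant metric
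\[
d(A,B)=\Vert \log (A^{-1/2}BA^{-1/2})\Vert_F .
\]
The other is the tree space of Billera, Holmes and Vogtmann \cite{BHV}. In both, distances and geodesics can be computed efficiently \cite{Bha,OP}.

Convex hulls in these spaces have resisted computation. For matrices, Fletcher, Moeller, Phillips and Venkatasubramanian \cite{FMPV} replace the hull by an intersection of horoballs. Lubiw, Maftuleac and Owen \cite{LMO} compute hulls by linear programming in two-dimensional complexes with one vertex. Lin, Sturmfels, Tang and Yoshida \cite{LSTY} show that the hull of three trees can have arbitrarily large dimension. Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{GLLN} recognize weighted means, which in general form only part of the hull. To our knowledge, no hardness theorem for hull membership was known in $\PD_m$ or in tree space, nor was any algorithm for $\PD_m$ that is polynomial in $m$ at fixed tolerance and diameter.

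For general Hadamard spaces, Gromov \cite[6.B$_1$(f)]{Gro} asked whether the closed convex hull of a compact set must be compact; see also \cite{Bac}. Basso, Krifon and Soultanis \cite{BKS} gave a negative answer in the larger class of spaces with a conical bicombing. We give one among Hadamard spaces, and do not know of an earlier one.

In Section 2 we extend the distance duality. In Section 3 we prove an approximation theorem for hulls, and in Section 4 we derive algorithms from it. In Section 5 we encode games by convex hulls. In Section 6 we prove lower bounds for matrices, for trees and for general Hadamard spaces. Section 7 lists open problems.

\subsection{Outline}

We need two definitions. In a Hadamard space, $[a,b]$ denotes the unique geodesic segment joining $a$ and $b$.

\begin{definition}
For a finite set $S$, let $G_0(S)=S$, and let $G_{i+1}(S)$ be the union of the segments with both endpoints in $G_i(S)$. These sets are compact and increasing, and their union is the {\it convex hull} $\conv S$. A {\it construction of length $N$} of a point $x$ from $S$ is a sequence $x_1,\dots,x_N=x$ in which each $x_i$ lies on a segment with endpoints in $S\cup\{x_1,\dots,x_{i-1}\}$.
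\end{definition}

\begin{definition}
The {\it separation problem} has as input finite sets $S,S'$, given by rational data, and an integer $L$ written in unary. It asks us to distinguish
\[
\conv S\cap \conv S'\neq\emptyset \qquad\text{from}\qquad d(\conv S,\conv S')\geq 1/L,
\]
under the promise that one of the two holds. The dimension is part of the input. When $S'$ is a single point we call it the {\it membership problem}.
\end{definition}

We establish the following results.

\medskip
\textbf{(i)} In $\PD_m$, the separation and membership problems are PSPACE-complete (Theorem \ref{main}). They are PSPACE-hard in products of hyperbolic planes and in tree space (Theorems \ref{main} and \ref{trees}).

\textbf{(ii)} For every $k$ there are $4k+1$ matrices of order $O(k^2)$, and a point in their hull, whose approximation to within a suitable inverse polynomial in $k$ requires a construction of length $\Omega(2^k/k)$ (Theorem \ref{steps}).

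\textbf{(iii)} In a Hadamard manifold with sectional curvature at least $-\kappa$, the hull of a finite set $S$ of diameter at most $\rho$ lies within $\epsilon\rho$ of $G_D(S)$, where $D$ is polynomial in $\kappa\rho^2$ and $1/\epsilon$ (Theorem \ref{cara}). The bound depends neither on the dimension nor on $|S|$. For matrices, separation is therefore in P when $L$ and the diameters are bounded (Theorem \ref{alg}).

\textbf{(iv)} There is a computable Hadamard space with three points whose closed hull is not compact, and for which membership is undecidable at a fixed tolerance (Theorem \ref{three}).

\medskip
Table 1 compares these results with the Euclidean case.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Space & Construction length for error $\epsilon\rho$ & Separation problem\\
\hline
Euclidean (known) & $O(1/\epsilon^2)$ & in P\\
$\PD_m$, with $\rho$ and $L$ bounded & bounded in terms of $\epsilon$ & in P\\
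$\PD_m$ & at most $2^{{\rm poly}(\rho,1/\epsilon)}$; no polynomial bound & PSPACE-complete\\
Tree space & no polynomial bound & PSPACE-hard\\
General Hadamard space & no bound, even for three points & can be undecidable\\
\hline
\end{tabular}
\caption{Approximating and separating finite convex hulls of diameter at most $\rho$.}
\end{table}

\section{Distance Duality in Hadamard Spaces}

We recall some standard facts \cite{BH,Stu}. Write $(1-t)a\oplus tb$ for the point of $[a,b]$ at distance $t\,d(a,b)$ from $a$. A Hadamard space is a complete geodesic space in which $z=(1-t)a\oplus tb$ satisfies
\begin{equation}\label{cat}
(1-t)d^2(p,a)+t\,d^2(p,b)\geq d^2(p,z)+t(1-t)d^2(a,b)
\end{equation}
for every $p$. Any four points satisfy
\begin{equation}\label{quad}
d^2(a,c)+d^2(b,e)\leq d^2(a,b)+d^2(b,c)+d^2(c,e)+d^2(e,a).
\end{equation}
The distance between two constant-speed geodesics is a convex function of time. In particular balls are convex, and $\conv S$ has the same diameter as $S$. Products carry the $\ell_2$ metric, and their geodesics are the tuples of constant-speed geodesics.

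\begin{definition}
Let $\eta\geq0$. A point $v$ is an {\it $x$-pivot for $p$ with error $\eta$} if $d^2(v,x)\leq d^2(v,p)+\eta$. For $\eta=0$ this is the pivot of \cite{Kal14}.
\end{definition}

\begin{lemma}\label{tri}
Let $v_j$ be an $x$-pivot for $p_j$ with error $\eta$, and suppose $d(x,v_j)\leq\rho$. Put $p_{j+1}=(1-t_j)p_j\oplus t_jv_j$, where $t_j=2/(j+2)$ and $j\geq0$. Then $d^2(x,p_j)\leq\eta+4\rho^2/(j+2)$ for all $j\geq1$.
\end{lemma}

\begin{proof}
Insert $d^2(p_j,v_j)\geq d^2(x,v_j)-\eta$ into (\ref{cat}). This gives
\begin{equation}\label{rec}
d^2(x,p_{j+1})-\eta\leq(1-t_j)\big(d^2(x,p_j)-\eta\big)+t_j^2\rho^2 .
\end{equation}
The claim follows by induction, since $t_0=1$ and $(j+1)/(j+2)^2\leq1/(j+3)$.
\end{proof}

\begin{prop}[Distance Duality]\label{dual}
Nonempty compact convex sets $K,K'$ are disjoint if and only if there is $(p,p')\in K\times K'$ such that $K$ contains no $p'$-pivot for $p$ and $K'$ contains no $p$-pivot for $p'$.
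\end{prop}

\begin{proof}
A common point of $K$ and $K'$ is a pivot of one of the two kinds. If the sets are disjoint, take a closest pair $(p,p')$. For $v\in K$, apply (\ref{cat}) on $[p,v]$ and let $t\to0$. We get $d^2(v,p')\geq d^2(v,p)+d^2(p,p')$, so $v$ is not a pivot. The argument for $K'$ is the same.
\end{proof}

Inequality (\ref{rec}) applies whichever of the two points moves. So the Triangle Algorithm keeps its $O(1/\epsilon^2)$ iteration bound, relative to the diameter of $K\cup K'$, provided that pivots are supplied to it. This much is a direct transcription of the Euclidean argument. The difficulty is to find the pivots. In Euclidean space Voronoi cells are convex, so it suffices to search the generators of a hull. Remark \ref{nopivot} shows that this fails for matrices.

\section{A Theorem for Approximation of the Convex Hull}

Although pivots need not exist among the generators, we can find pivots with small error in the sets $G_i(S)$, and improve them in rounds. The proof uses the link between convexity and martingales on manifolds \cite{EM}. It is related to Picard's approximation of martingales by iterated barycenters \cite{Pic} and to Sturm's law of large numbers \cite{Stu}.

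\begin{thm}\label{cara}
Let $X$ be a Hadamard manifold with sectional curvature in $[-\kappa,0]$, where $\kappa>0$. Let $S\subset X$ be finite, of diameter at most $\rho$, and let $0<\epsilon<1$. Every point of $\conv S$ is within $\epsilon\rho$ of $G_D(S)$, where
\[
D=O\big((1+\kappa\rho^2)^2\,\epsilon^{-6}\log^2(2/\epsilon)\big)
\]
with an absolute implied constant.
\end{thm}

\begin{proof}
Write $G_i=G_i(S)$ and $\delta=\min\{\rho,\epsilon/\sqrt\kappa\}$.

{\bf Step 1: a local decomposition.} Fix $x\in\conv S$, and let $B$ be the closed ball of radius $\delta$ about $x$. We claim that every $z\in B\cap\conv S$ is the root of a finite binary tree of points of $B\cap\conv S$ with two properties. Each internal node lies on the segment between its children, and each leaf lies in $S$ or on the sphere $\partial B$.

For $z\in S$ use the one-node tree. If $z\in[a,b]$ with $a,b\in G_i$, take as children the endpoints of the segment $[a,b]\cap B$. Each of them lies on $\partial B$ or in $G_i$. The claim follows by induction on $i$.

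Fix such a tree for $z=x$, trivial if $x\in S$. Descend it at random, going from a node $(1-t)a\oplus tb$ to $a$ with probability $1-t$ and to $b$ with probability $t$. Let $x^+$ be the leaf reached. Let $V(x)$ be the expected sum of $t(1-t)d^2(a,b)$ over the internal nodes visited. Summing (\ref{cat}) gives
\begin{equation}\label{low}
\E\, d^2(x^+,p)\geq d^2(x,p)+V(x)\qquad\text{for all }p\in X.
\end{equation}
By Hessian comparison \cite{Pet}, the Hessian of $\frac12d^2(x,\cdot)$ on $B$ is at most $\sqrt\kappa\,\delta\coth(\sqrt\kappa\,\delta)\leq1+\epsilon^2/3$. Hence for $p=x$ and segments in $B$, inequality (\ref{cat}) reverses when its last term is multiplied by $1+\epsilon^2/3$. Summing again gives
\begin{equation}\label{up}
\E\, d^2(x^+,x)\leq(1+\epsilon^2/3)V(x).
\end{equation}

{\bf Step 2: one round of the Triangle Algorithm.} Put $e_i(x)=d^2(x,G_i)$, and let $y$ be a point of $G_i$ nearest to $x^+$. For any $p$, inequality (\ref{quad}) gives
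\[
d^2(x,y)+d^2(x^+,p)\leq d^2(x,x^+)+d^2(x^+,y)+d^2(y,p)+d^2(p,x).
\]
Take expectations and use (\ref{low}) and (\ref{up}). We obtain
\[
\E\, d^2(y,x)\leq\E\, d^2(y,p)+\eta,\qquad \eta=\E\, e_i(x^+)+\epsilon^2V(x)/3 .
\]
Thus every $p$ has an $x$-pivot with error $\eta$ in $G_i$. Starting in $G_i$ and taking $M$ steps of Lemma \ref{tri}, we get
\begin{equation}\label{round}
e_{i+M}(x)\leq\E\, e_i(x^+)+\epsilon^2V(x)/3+4\rho^2/M .
\end{equation}

{\bf Step 3: the number of rounds.} Let $x_0=x,x_1,\dots$ be the Markov chain with transition $x\mapsto x^+$. It is absorbed in $S$. By (\ref{low}) with $p=x_0$, we have $\sum_t\E V(x_t)\leq\rho^2$. If $x_{t+1}\notin S$ then $d(x_t,x_{t+1})=\delta$. So (\ref{up}) gives
\[
\sum_{t\geq1}\Pr(x_t\notin S)\leq2\rho^2/\delta^2 .
\]
The terms are nonincreasing. From any start, the chain is therefore absorbed within $\lceil4\rho^2/\delta^2\rceil$ steps with probability at least $1/2$. Set
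\[
N=\lceil4\rho^2/\delta^2\rceil\,\lceil\log_2(3/\epsilon^2)\rceil,\qquad M=\lceil12N/\epsilon^2\rceil .
\]
Then $\Pr(x_N\notin S)\leq\epsilon^2/3$. Applying (\ref{round}) $N$ times,
\[
e_{NM}(x)\leq\rho^2\Pr(x_N\notin S)+\epsilon^2\rho^2/3+4N\rho^2/M\leq\epsilon^2\rho^2 .
\]
Take $D=NM$, and note that $\rho^2/\delta^2\leq(1+\kappa\rho^2)/\epsilon^2$.
\end{proof}

\section{Algorithms for Approximation of Distance and Their Complexity}

The space $\PD_m$ is a homogeneous Hadamard manifold, with geodesics $A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$; see \cite{Bha,BH}. At the identity, orthonormal symmetric matrices $U,V$ span a plane of curvature $-\frac14\Vert UV-VU\Vert_F^2\geq-1$. So Theorem \ref{cara} applies with $\kappa=1$ for every $m$.

\begin{thm}\label{alg}
Given finite sets $S,S'\subset\PD_m$ of rational matrices and $L$ in unary, one can compute $d(\conv S,\conv S')$ to within $1/L$ in polynomial space. If $L$ and the diameters of $S$ and $S'$ are bounded by a constant, polynomial time suffices.
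\end{thm}

\begin{proof}
Distances and geodesic points are explicit spectral functions of the matrices involved. For rational data they can be evaluated to polynomially many bits in polynomial time.

The input lies in a ball about the identity whose radius $R\geq1$ is polynomial in the input length. By Theorem \ref{cara} there is a polynomially bounded $D$ such that $\conv S$ lies within $1/(8L)$ of $G_D(S)$, and likewise for $S'$. Choose an inverse polynomial $\eta$ so that
\[
\gamma=\sqrt{2\eta(2R+2)+4\eta^2}\leq 1/(8LD).
\]
Matrices in the ball of radius $R+1$ have eigenvalues in $[e^{-R-1},e^{R+1}]$. Hence, for some polynomially bounded $b$, each of them is within $\eta$ of the set $\Omega$ of positive definite matrices with entries in $2^{-b}\mathbb Z\cap[-2^b,2^b]$.

Put $\Omega_0=S$. Let $\Omega_{i+1}$ consist of those $Z\in\Omega$ for which some $A,B\in\Omega_i$ pass the following test: the excess $d(A,Z)+d(Z,B)-d(A,B)$, evaluated to within $\eta$, is at most $3\eta$.

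Suppose $A,B$ lie in the ball of radius $R+1$. Every point of $[A,B]$ is within $\eta$ of some $Z$ that passes. Conversely, a $Z$ that passes has true excess at most $4\eta$. In a Euclidean comparison triangle it lies in an ellipse with foci at the images of $A,B$ and with minor semiaxis at most $\gamma$. By CAT(0) comparison, $d(Z,[A,B])\leq\gamma$. Convexity of the distance now shows by induction that, for $i\leq D$, the Hausdorff distance between $\Omega_i$ and $G_i(S)$ is at most $i\gamma$. In particular $\Omega_i$ stays in the ball of radius $R+1$.

Membership in $\Omega_D$ is decided by a recursion of depth $D$ that enumerates pairs of matrices at each level. This takes polynomial space. Define $\Omega'_D$ from $S'$ in the same way. The number $d(\Omega_D,\Omega'_D)$ is within $1/(2L)$ of the required distance, and we approximate it by enumeration.

If $L$ and a diameter bound $\rho$ are fixed, then $D$ can be taken constant. A point of $G_D(S)$ is specified by $2^D$ elements of $S$ and $2^D-1$ parameters in $[0,1]$. Rounding the parameters to multiples of $1/\lceil8LD\rho\rceil$ moves the point by at most $1/(8L)$. This leaves $O(|S|^{2^D})$ points to evaluate, and similarly for $S'$.
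\end{proof}

\section{A Theorem for Encoding Games by Convex Hulls}

In this section $Y$ is either the hyperbolic plane of curvature $-1$ or the {\it tripod}, which consists of three rays with a common origin. We first show that one factor $Y$ can impose a nonconvex equation $ab=0$ on two Euclidean coordinates. We then use such equations to control the order in which the variables of a formula receive their values.

\subsection{A Nonconvex Constraint}

Fix a unit-speed geodesic line $\alpha$ in $Y$. Let $\beta$ be a unit-speed ray from $\alpha(0)$: a perpendicular ray in the hyperbolic plane, and the third ray in the tripod. Let $r(y)$ be the distance from $y$ to the line $\alpha$. It is a convex function. For $0<\ell\leq1$ put
\[
T=\{(\ell,0,\beta(\ell))\}\cup\{(0,b,\alpha(b)):|b|\leq\ell\}\subset\R\times\R\times Y .
\]

\begin{lemma}\label{gadget}
If $(a,b,y)$ lies in the convex hull of $T$, then $\Delta=a-r(y)$ satisfies $\Delta\geq0$ and $a|b|\leq6\sqrt\Delta$.
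\end{lemma}

\begin{proof}
Clearly $0\leq a\leq1$ and $|b|\leq1$. The function $d(y,\alpha(b))-a$ is convex and vanishes on $T$. So on the hull
\begin{equation}\label{first}
r(y)\leq d(y,\alpha(b))\leq a,
\end{equation}
and $0\leq\Delta\leq1$.

Case (i): $Y$ is the tripod. If $r(y)=0$, then $a=\Delta$. Otherwise $d(y,\alpha(b))=r(y)+|b|$, and (\ref{first}) gives $|b|\leq\Delta$. In both cases $a|b|\leq\Delta$.

Case (ii): $Y$ is the hyperbolic plane. The point $y$ lies in the convex strip $0\leq r\leq1$ on the side of $\beta$. Let $\alpha(\phi)$ be its projection onto the line. In the coordinates $(r,\phi)$ the metric is $dr^2+\cosh^2r\,d\phi^2$, so geodesics satisfy
\[
\ddot r=\sinh r\cosh r\;\dot\phi^2,\qquad \ddot\phi=-2\tanh r\;\dot r\dot\phi .
\]
In the strip $\ddot r\geq r^2\dot\phi^2$, and therefore
\begin{align*}
\frac{d^2}{dt^2}(r^2\phi^2)&=2\phi^2\dot r^2+(8r-4r^2\tanh r)\phi\,\dot r\dot\phi+2r^2\dot\phi^2+2r\phi^2\ddot r\\
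&\geq2\big(|\phi\dot r|-2r|\dot\phi|\big)^2-6r^2\dot\phi^2\ \geq\ -6\ddot r .
\end{align*}
Thus $r+r^2\phi^2/6-a$ is convex there. It vanishes on $T$, so $r|\phi|\leq\sqrt{6\Delta}$ on the hull.

The hyperbolic Pythagorean theorem and (\ref{first}) give $\cosh r\cosh(\phi-b)\leq\cosh a\leq e^\Delta\cosh r$. Hence $(\phi-b)^2/2\leq e^\Delta-1\leq2\Delta$. Finally,
\[
a|b|\leq\Delta+r|\phi|+|\phi-b|\leq(1+\sqrt6+2)\sqrt\Delta\leq6\sqrt\Delta. \qedhere
\]
\end{proof}

\subsection{The Convex Hull of a Game}

We use Papadimitriou's games against nature \cite{Pap}.

\begin{definition}
A {\it game} has $k$ Boolean variables and $c\geq0$ clauses, each clause on four distinct variables. The variables are set in order. Each is either {\it random}, and set by a fair coin, or {\it chosen} by a player who sees the earlier values. For $A\subset\{0,1\}^k$, let $\val(A)$ be the largest probability with which the player can make the assignment fall in $A$. A deterministic strategy is {\it perfect} if it always satisfies all clauses and makes each variable true with probability exactly $1/2$.
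\end{definition}

Given a game, let the index set $I$ consist of a symbol $u$, the $2k$ literals $z$, a {\it copy} $z^*$ of each literal, and the clauses $C$. Write $\bar z$ for the negation of $z$. On vectors $\lambda\in\R^I$ define the {\it basic forms}
\[
\lambda_z+\lambda_{\bar z}-\lambda_u\quad\text{(one per variable)},\qquad
\sum_{z\in C}\lambda_z-\lambda_C-\lambda_u\quad\text{(one per clause)}.
\]
The {\it balance form} of variable $i$ is $B_i=\lambda_z-\lambda_{\bar z}$, where $z$ is its positive literal.

A {\it condition} is a pair $(j,f)$ consisting of an index and a linear form. It stands for the equation $\lambda_jf(\lambda)=0$, and we say that $j$ {\it guards} $f$. Our conditions are as follows. For each literal $z$ of variable $i$, the copy $z^*$ guards
\begin{itemize}
\item the form $\lambda_{\bar z^*}-\lambda_{\bar z}$;
\item every basic form;
\item the balance form of every random variable later than $i$.
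\end{itemize}
Let $g=O(k(k+c))$ be the number of conditions. Every form has coefficients in $\{-1,0,1\}$, and none involves an index that guards it.

Let $\Sigma$ be the set of points of the standard simplex in $\R^I$ that satisfy all conditions. It contains every vertex $e_i$. Fix $\ell\in[1/2,1]$ and define $\Phi:\Sigma\to\R^I\times Y^g$ by
\[
\Phi(\lambda)=\big(\ell\lambda,(y_{j,f})\big),\qquad
y_{j,f}=\begin{cases}\beta(\ell\lambda_j),&\text{if }f(\lambda)=0;\\ \alpha(\ell f(\lambda)),&\text{if }\lambda_j=0.\end{cases}
\]
Let $w^0$ equal $2$ at $u$ and at the clauses, and $1$ at the literals and the copies. All our forms vanish at $w^0$. Its coordinate sum is $W=4k+2c+2$. Put
\begin{equation}\label{inst}
S=\{\Phi(e_i):i\in I\},\qquad q=\Phi(w^0/W),\qquad \theta=\frac1{50kW},\qquad \eta=\frac{\theta^5}{1152\,g}.
\end{equation}

\begin{thm}\label{game}
The instance (\ref{inst}) has the following properties.

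(a) If the game has a perfect strategy, then $q\in\conv S$.

(b) Suppose a point $x$ with $d(x,q)\leq\eta$ has a construction of length $N$ from $S$. Then there is a set $A$ of assignments, each satisfying all clauses, with $\val(A)\geq4/5$ and $|A|\leq(k+1)N$.
\end{thm}

\begin{proof}[Proof of (a)]
Call a nonzero vector $w\geq0$ {\it attained} if its normalization lies in $\Sigma$ and is mapped by $\Phi$ into $\conv S$. Call two vectors {\it compatible} if, for every condition $(j,f)$, either the $j$th coordinate vanishes at both or $f$ vanishes at both. On the segment between two compatible points of $\Sigma$, every component of $\Phi$ is a constant-speed geodesic. So a positive combination of two compatible attained vectors is attained. In particular, every nonzero $w\geq0$ that vanishes on all copies is attained.

Fix a perfect strategy. For a history $h$ of its first $i$ moves, define $w(h)\geq0$ as follows. Its $u$-coordinate is $1$. Its $z$-coordinate is the conditional probability, given $h$, that $z$ is true. Its $C$-coordinate is the conditional expected number of true literals in $C$, minus $1$. Its $z^*$-coordinate equals its $z$-coordinate for variables later than $i$, and is $0$ for the others. The basic forms vanish at $w(h)$, as do the balance forms of random variables later than $i$. The empty history gives $w^0/2$.

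We show by backward induction that every $w(h)$ is attained. For a complete play it vanishes on the copies. Now let $h'$ extend $h$ by setting variable $i$ so that the literal $z$ is true.

The vectors $w(h')$ and $e_{z^*}$ are compatible. Indeed, both vanish at $\bar z^*$ and at the copies of earlier variables, and both annihilate every form guarded by $z^*$ or by a copy of a later variable. Hence $w^+(h')=w(h')+e_{z^*}$ is attained.

If variable $i$ is chosen, then $w(h)=w^+(h')$. If it is random, then $w(h)$ is the average of the two vectors $w^+(h')$. These are compatible: they vanish at the copies of earlier variables, and they annihilate every form guarded by any other copy. In both cases $w(h)$ is attained.
\end{proof}

\begin{proof}[Proof of (b)]
For a point of $\conv S$, write its Euclidean component as $\ell\lambda$. Then $\lambda$ lies in the simplex, so all our forms have absolute value at most $1$.

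{\bf Step 1: a random path.} Start at $x$ and run Brownian motion on the segment that defines $x$, until it reaches an endpoint. If that endpoint is an earlier point of the construction, continue on its defining segment, and so on. Stop when the endpoint is in $S$, and remain there. This happens in finite time almost surely.

The path is continuous and stays on the $N$ segments. Along it $\lambda(t)$ is a bounded martingale, and every continuous concave function is a supermartingale. Each coordinate of $\lambda(0)$ is within $2\eta\leq\theta/4$ of that of $w^0/W$. Hence at time $0$ all coordinates exceed $2\theta$, all $|B_i|\leq\theta$, and $\lambda_u\geq1/W$.

For a condition $(j,f)$, the map to $(\ell\lambda_j,\ell f(\lambda),y_{j,f})$ preserves constant-speed geodesics and sends $S$ into $T$. By Lemma \ref{gadget}, the concave function $\Delta=\ell\lambda_j-r(y_{j,f})$ is nonnegative on $\conv S$, and $\lambda_j|f(\lambda)|\leq24\sqrt\Delta$. It vanishes at $q$, so it is at most $2\eta$ at $x$. By the maximal inequality for nonnegative supermartingales,
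\[
\Pr\big(\sup_t\Delta\geq\theta^4/576\big)\leq1152\,\eta/\theta^4=\theta/g .
\]
Call a path {\it good} if $\lambda_j|f(\lambda)|\leq\theta^2$ at all times and for all conditions. A path is good with probability at least $1-\theta$.

{\bf Step 2: reading an assignment.} Let $\sigma_i$ be the first time at which a literal of variable $i$ has coordinate at most $2\theta$. This time is finite because $\lambda$ ends at a vertex. Declare that literal false, breaking ties by a fixed rule. This defines a random assignment $\xi=(\xi_1,\dots,\xi_k)$. Let $\mu_i(t)$ be the coordinate of the false literal. Optional stopping gives
\begin{equation}\label{false}
\E\mu_i(\tau)\leq2\theta\qquad\text{for every stopping time }\tau\geq\sigma_i.
\end{equation}

On a good path, every form guarded by a copy of variable $i$ has absolute value at most $\theta$ on $[0,\sigma_i]$. To see this, let $t_0>0$ be the first time at which one of the two copies has coordinate at most $\theta$. The bound holds before $t_0$ because the path is good, and at $t_0$ by continuity. In particular, at $t_0$ each of the two copies is within $\theta$ of its literal. So one literal is then at most $2\theta$, and $\sigma_i\leq t_0$.

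Put $\tau_0=0$ and $\tau_i=\max\{\sigma_1,\dots,\sigma_i\}$. It follows that on a good path, for $i\geq1$,
\begin{equation}\label{forms}
|f(\lambda(\tau_i))|\leq\theta\ \text{ for every basic form }f,\qquad
|B_i(\tau_{i-1})|\leq\theta\ \text{ if variable $i$ is random}.
\end{equation}
Over all paths, each of these quantities has expectation at most $2\theta$.

{\bf Step 3: the coins are nearly fair.} Let $U$ be the final value of $\lambda_u$. We claim that for every $A\subset\{0,1\}^k$,
\begin{equation}\label{fair}
\E[U\,1_{\xi\in A}]\leq\lambda_u(0)\val(A)+4k\theta .
\end{equation}
Let $v_i$ be the player's best probability of reaching $A$ from the position $(\xi_1,\dots,\xi_i)$. Thus $v_0=\val(A)$ and $v_k=1_{\xi\in A}$. If variable $i$ is chosen, then $v_i\leq v_{i-1}$.

If it is random, then $v_i-v_{i-1}=s_iH$. Here $s_i=2\xi_i-1$, and $H$ is determined at time $\tau_{i-1}$, with $|H|\leq1/2$. At time $\tau_i$ we have $B_i=s_i(\lambda_z+\lambda_{\bar z}-2\mu_i)$. So (\ref{false}) and (\ref{forms}) give $\E|B_i(\tau_i)-s_i\lambda_u(\tau_i)|\leq6\theta$. Using optional stopping twice,
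\[
\E[Us_iH]=\E[\lambda_u(\tau_i)s_iH]\leq\E[B_i(\tau_i)H]+3\theta=\E[B_i(\tau_{i-1})H]+3\theta\leq4\theta .
\]
Summing over $i$ proves (\ref{fair}).

{\bf Step 4: the set $A$.} Call a path {\it clear} if it is good and $\lambda_u>\theta+2\sum_i\mu_i$ at time $\tau_k$. Paths that are not good contribute at most $\theta$ to $\E U$. By optional stopping and (\ref{false}), those that violate the inequality contribute at most $\theta+4k\theta$. Hence
\begin{equation}\label{clear}
\E[U\,1_{\rm clear}]\geq\lambda_u(0)-(4k+2)\theta .
\end{equation}
Let $A$ be the set of assignments produced by clear paths. By (\ref{fair}) and (\ref{clear}),
\[
\val(A)\geq1-(8k+2)\theta W\geq4/5 .
\]

Consider a clear path at time $\tau_k$. If $\xi$ falsified a clause, the basic form of that clause would give $\lambda_u\leq\theta+\sum_i\mu_i$. So $\xi$ satisfies all clauses. Moreover, the true literal of variable $i$ has coordinate at least $\lambda_u-\theta-\mu_i>\mu_i$. Thus $B_1,\dots,B_k$ are nonzero, and their signs determine $\xi$. On one segment, $k$ affine functions have at most $k+1$ sign patterns without zeros. Therefore $|A|\leq(k+1)N$.
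\end{proof}

\section{Complexity of Convex Hull Membership in Special Cases}

\subsection{The Case of Positive Definite Matrices}

The matrices of determinant one in $\PD_2$ form a totally geodesic hyperbolic plane, whose metric is $\sqrt2$ times the metric of curvature $-1$. In it we take
\[
\alpha(t)=\begin{pmatrix}e^t&0\\0&e^{-t}\end{pmatrix},\qquad
\beta(t)=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.
\]
Identify $\R$ with $\PD_1$ by $t\mapsto e^t$. Block diagonal matrices then give an embedding of $\R^I\times Y^g$ in $\PD_m$, with $m=|I|+2g$. It preserves geodesics and does not decrease distances.

Choose $\ell=W\ln(1+1/W)\in[1/2,1]$. Every parameter $t$ that occurs in $S$ or $q$ has the form $\ell i/W$ for an integer $|i|\leq W$, and then $e^t=(1+1/W)^i$. So the instance (\ref{inst}) consists of rational matrices computable in polynomial time.

\begin{thm}\label{main}
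The separation and membership problems for positive definite matrices are PSPACE-complete. Membership is PSPACE-hard already in products of hyperbolic planes.
\end{thm}

\begin{proof}
Theorem \ref{alg}, with $3L$ in place of $L$, puts both problems in PSPACE.

By Shamir's theorem \cite{Sha}, every language in PSPACE has an interactive proof with a polynomial-time verifier, public coins, perfect completeness, and soundness error at most $1/2$. We turn it into a formula in the standard way; compare \cite{CFLS}. The coins are random variables, and the prover's bits are chosen variables. With further chosen variables at the end, the Cook--Levin reduction expresses acceptance by clauses on three distinct variables. The satisfying assignments have value $1$ on positive inputs, and value at most $1/2$ on negative inputs.

Put one new random variable first, and add it to every clause. On a negative input the value is now at most $3/4$. On a positive input there is a perfect strategy. If the new variable is false, follow a winning strategy. If it is true, play the complement of what that strategy would have played on the same coins.

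Form the instance (\ref{inst}), and let $L=\lceil1/\eta\rceil$, which is polynomially bounded. By Theorem \ref{game}, $q\in\conv S$ on positive inputs and $d(q,\conv S)\geq1/L$ on negative inputs. For the last assertion, regard each factor $\R$ as a line in a hyperbolic plane.
\end{proof}

The next bound needs no complexity assumption. It applies to every method that builds its points from the generators by geodesic steps, whatever its rule for choosing the steps and however many points it stores.

\begin{thm}\label{steps}
For every $k\geq1$ there are $m=O(k^2)$, a set $S\subset\PD_m$ of $4k+1$ matrices with diameter $O(k)$, a point $q\in\conv S$, and $\eta=\Omega(k^{-12})$ with the following property. Every construction from $S$ of a point within $\eta$ of $q$ has length at least $\frac45\,2^k/(k+1)$.
\end{thm}

\begin{proof}
Apply Theorem \ref{game} to the game with $k$ random variables and no clauses. Its only strategy is perfect, and $\val(A)=|A|/2^k$. Here $W=O(k)$ and $g=O(k^2)$, and $S$ has bounded diameter in each factor.
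\end{proof}

\begin{remark}\label{nopivot}
For large $k$, some $p\in\conv S$ in this example has no $q$-pivot in $S$, although $q\in\conv S$. Otherwise Lemma \ref{tri} would give a construction of polynomial length. So Proposition \ref{dual} cannot be restricted to pivots among the generators.
\end{remark}

\subsection{The Case of Phylogenetic Trees}

\begin{thm}\label{trees}
The membership problem in Billera--Holmes--Vogtmann tree space is PSPACE-hard. The conclusion of Theorem \ref{steps} holds there for trees with $O(k^2)$ leaves.
\end{thm}

\begin{proof}
Fix a tree with $s$ internal vertices, all of degree four, and with internal edges of length one. Each internal vertex can be resolved into a new edge, of any length, in three ways. A geodesic between two trees retains their common edges and decomposes as a product along them \cite{BHV,OP}. So these resolutions form a convex subset isometric to a product of $s$ tripods.

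Take $s=|I|+g$ and $\ell=1$, and place each Euclidean coordinate of (\ref{inst}) on one ray of its own tripod. All edge lengths are rational. The hardness proof of Theorem \ref{main} and the proof of Theorem \ref{steps} now apply with $Y$ the tripod.
\end{proof}

\subsection{The Case of Three Points in a General Hadamard Space}

We finally show that Theorem \ref{cara} has no analogue for all Hadamard spaces, even if $D$ may depend on the space and on $S$. We use angles whose sum diverges while the sum of their squares converges. Monod \cite{Mon} used this device to build a bounded Hadamard space without extreme points. We combine it with a greedy construction of graphs of large girth, in the spirit of Erd\H{o}s and Sachs \cite{ES}.

\begin{thm}\label{three}
There are a Hadamard space $X$, a set $S$ of three points, and $c>0$ with the following properties.

(a) The hull $\conv S$ contains infinitely many points at mutual distance $2c$. For every $D$ it contains a point at distance at least $c$ from $G_D(S)$.

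(b) The space $X$ has a dense sequence, containing $S$, whose pairwise distances are uniformly computable. From a Turing machine $e$ one can compute the index of a point $q_e$ of this sequence, such that $q_e\in\conv S$ if $e$ halts and $d(q_e,\conv S)\geq c$ otherwise.
\end{thm}

\begin{proof}
The Euclidean cone over a metric graph consists of the pairs $(r,v)$ with $r\geq0$. The pairs with $r=0$ are identified to an apex, and
\[
d^2\big((r,v),(r',v')\big)=r^2+r'^2-2rr'\cos\min\{\pi,d(v,v')\}.
\]
If the graph is complete as a metric space and has no cycle shorter than $2\pi$, it is CAT(1). Its cone is then a Hadamard space by Berestovskii's theorem \cite[II.3.14]{BH}. A segment of the cone passes through the apex if $d(v,v')\geq\pi$. Otherwise it lies in the flat sector over the shortest path from $v$ to $v'$.

Suppose a vertex $v$ is joined to distinct vertices $a,b$ by edges of length $h<\pi/2$. Plane geometry in the sector shows that
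\begin{equation}\label{cos}
[(r,a),(r',b)]\ \text{ contains a point $(r'',v)$ with }\ r''\geq\min\{r,r'\}\cos h .
\end{equation}
In Steps 1 and 2 we start from three isolated vertices and add vertices one at a time, joining each to two earlier vertices, its {\it parents}.

{\bf Step 1: from three vertices to many.} Start with $a_{0,i}$, for $i\in\mathbb Z/3$. For $j=0,1,\dots$, first add the three vertices $b_{j,i}$ with parents $a_{j,i+1},a_{j,i+2}$. Then add the three vertices $a_{j+1,i}$ with parents $a_{j,i},b_{j,i}$. Give all these edges length $2\pi/5$.

When a vertex is added, its parents are nonadjacent and have no common neighbor. So every cycle has at least five edges. All degrees are at most $5$. Stop when there are $2^{40}$ vertices, and call this set $V_{40}$.

{\bf Step 2: layers with shrinking edges.} For $i\geq40$ put $h_i=16\pi/i\leq2\pi/5$. Given a layer $V_i$ of size $2^i$, add a layer $V_{i+1}$ of size $2^{i+1}$ using edges of length $h_i$. As parents of each new vertex choose two vertices of $V_i$ that are currently at distance at least $2\pi$, and that each have fewer than eight children in $V_{i+1}$.

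Such a choice exists. Fewer than $2^{i+2}$ edges have been added between the two layers, so at least $2^{i-1}$ vertices of $V_i$ have fewer than eight children there. All current degrees are at most $16$, and all current edges have length at least $h_i$. So at most $16^{i/8+1}<2^{i-1}$ vertices lie at distance less than $2\pi$ from a given one. The resulting infinite graph $\Gamma$ has no cycle shorter than $2\pi$.

{\bf Step 3: the machines.} Mark the first vertex of each layer $V_{40\cdot2^s}$, for $s\geq0$. Marked vertices are at least $8\pi$ apart in $\Gamma$. Use a computable bijection to index them by the pairs consisting of a machine and a nonempty binary word.

For each machine $e$ add a full binary tree with root $v_e$, whose edges from depth $i$ to depth $i+1$ have length $h_{40+i}$. If $e$ never halts, the tree is infinite and forms a separate component. If $e$ halts at step $t\geq1$, the tree has depth $t$, and its leaf with address $\omega$ is identified with the marked vertex $(e,\omega)$. Call the whole graph $\Gamma'$. Every new cycle contains a path of $\Gamma$ between distinct marked vertices, so it is longer than $2\pi$.

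The graph $\Gamma'$ is locally finite. An infinite simple path either ends in a single infinite tree, or ends in $\Gamma$, or travels within $\Gamma$ between distinct marked vertices infinitely often. Since $\sum h_i=\infty$, it has infinite length in each case. By K\"onig's lemma every ball contains finitely many vertices, so $\Gamma'$ is complete. Let $X$ be its cone, and let $S=\{(1,a_{0,i}):i\in\mathbb Z/3\}$.

{\bf Step 4: the hull.} Since $\sum h_i^2<\infty$, the constant
\[
c=\big(\cos(2\pi/5)\big)^{2^{40}}\prod_{i\geq40}\cos^2h_i
\]
is positive. Let $v$ be a vertex of $\Gamma$, or the root of a halting machine. Repeated use of (\ref{cos}) shows that $\conv S$ contains a point $(r,v)$ with $r\geq c$. Infinitely many vertices of $\Gamma$ are mutually at least $\pi$ apart in $\Gamma'$. Hence the hull contains the apex, and with it every such point $(c,v)$. This proves the first assertion of (a).

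The set $G_D(S)$ lies in the cone over the $D\pi$-neighborhood of the three initial vertices. If $v\in\Gamma$ is a vertex at distance at least $\pi$ from that neighborhood, then $(c,v)$ is at distance at least $c$ from $G_D(S)$. This completes (a).

Put $q_e=(c,v_e)$. We have seen that $q_e\in\conv S$ if $e$ halts. Otherwise $v_e$ lies outside the component of $\Gamma$, whose cone contains $\conv S$, and so $d(q_e,\conv S)\geq c$.

The edges at any vertex of $\Gamma'$ can be listed by a finite computation. Their lengths are rational multiples of $\pi$, and balls contain finitely many vertices. So distances truncated at $\pi$ are computable by a finite search. The number $c$ is computable as well. For the dense sequence take the $q_e$ together with the points of rational radius over rational subdivision points of edges.
\end{proof}

\section{Conclusions and Future Work}

The distance duality and the iteration bound of the Triangle Algorithm carry over to Hadamard spaces, but the efficiency of the method does not. For positive definite matrices the separation problem is PSPACE-complete, so it has no fully polynomial approximation scheme unless ${\rm P}={\rm PSPACE}$. Running the Triangle Algorithm in rounds nevertheless proves a dimension-free approximation theorem when the curvature is bounded below. In general Hadamard spaces, membership in the hull of three points can be undecidable. We leave the following questions open.

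{\bf (1)} What is the complexity of membership in $\PD_m$ when $L$ is written in binary? Is exact membership decidable?

{\bf (2)} Is the separation problem in tree space in PSPACE? Theorem \ref{cara} does not apply there, because geodesics branch.

{\bf (3)} What is the best dependence of $D$ on $\kappa\rho^2$ and $\epsilon$ in Theorem \ref{cara}?

{\bf (4)} Does the hardness in $\PD_m$ persist when the number of generators is fixed?

\end{document}
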